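# How Many Partial Hessians Locate a Minimizer? Exact Minimization Generically Requires Interpolation in Analytic Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parallel methods of Byrd, Schnabel, and Shultz obtain a function value, a gradient, and $q$ Hessian-vector products in each cycle. Those that terminate on quadratics do so by recovering the whole Hessian. We ask whether a minimizer can be located before the function has been identified, and prove that generically it cannot.

Let $f$ range over any finite dimensional space of real analytic functions on $R^n$ that contains the affine functions. Consider any measurable method that evaluates $f$ at a starting point and then applies adaptively chosen linear functionals. For almost every $f$, it returns an exact nondegenerate local minimizer, or the value there, only if its data determine $f$. A version of this holds for sufficiently small, unquantified tolerances.

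Thus a generic polynomial of degree $d\ge2$ requires exactly $\binom{n+d}{d}$ function values. We obtain the optimal number of partial Hessian cycles exactly when $d=2$ or $q\le1$, and otherwise to within a term independent of $d$. We also show that, without a bound on the condition number, a deterministic method that lacks a single scalar measurement of the Hessian can guarantee no positive fraction of the decrease made by the Newton step.

## 1. Introduction.

This paper determines how much must be learned about a function before one of its minimizers can be named. We consider the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is an unknown member of a known finite dimensional space. Examples are the quadratics, the quadratics with a given sparsity pattern, and the polynomials of degree at most $d$. We seek a *nondegenerate* local minimizer, meaning one with a positive definite Hessian. We count evaluations and ignore all other work.

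Byrd, Schnabel, and Shultz (1987, 1988) study (1.1) on a machine with enough processors to difference the gradient and part of the Hessian at once. A cycle of their methods supplies $f(x)$, $\nabla f(x)$, and $\nabla^2f(x)U$, where $U$ has $q$ columns. Their methods (UP) and (CB) minimize a strictly convex quadratic after $m=n/q$ cycles, because by then the Hessian approximation is exact. But the Hessian has $n(n+1)/2$ free entries and the minimizer has only $n$. Could well chosen points and directions reveal the minimizer while some of the Hessian is still unknown? And how many cycles are needed when $f$ is not quadratic?

Counting parameters does not settle this. The method of Brown (1969) solves a linear system with $n^2+n$ coefficients from only $n(n+3)/2$ component evaluations, by examining each equation only on the solution set of the preceding ones. Rabin (1972) proved such a count optimal when the permitted operations are scalar products with rows. For linear systems, then, adaptive choices make about half of the data unnecessary. Section 3 gives a saddle point problem with a larger saving.

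We show that for minimizers there is no saving, not even of one evaluation. This holds in every finite dimensional analytic space containing the affine functions, for every kind of linear data, and for almost every function. The reason is that the optimal value is a concave function of the coefficients of $f$. Concavity prevents the directions that are irrelevant to the answer from turning as the observed values change, and an adaptive method would need them to turn.

Several lines of earlier work are close to ours.

- It is classical that adaptive information gives little or no advantage for *linear* problems; see Traub, Wasilkowski, and Woźniakowski (1988). Brown's method shows that this can fail for nonlinear ones.
- Bennouna, Bennouna, Amin, and Ozdaglar (2025) characterize the measurements of a cost vector, fixed in advance, that determine the solution of a linear program. The differences of optimal solutions govern their answer, as they do in our Theorem 3.1.
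- Braverman, Hazan, Simchowitz, and Woodworth (2020) and Dereziński, Epperly, and Meyer (2026) bound from below the number of matrix-vector products needed to solve positive definite systems.
- For exact function values, Kerger (2026) proves a nearly quadratic deterministic lower bound for nonsmooth convex functions. Dorn et al. (2026) prove lower bounds that use random quadratics.

The bounds for minimization in the last two items are quantitative in the accuracy, which ours are not, and they give orders of growth for particular classes. We know of no earlier exact count for adaptively chosen function values in (1.1), or of a result that covers all degrees and all linear data.

Section 2 describes the methods considered. Section 3 proves the main theorem. Section 4 derives cycle counts, using two known interpolation theorems for the cases $q=0$ and $q=1$. Section 5 treats approximate Newton steps, and Section 6 states what remains open.

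**Notation**

We write $g=\nabla f$ and $H=\nabla^2f$, and $\partial_y$ for the derivative along $y$. Norms are Euclidean. A *flat* is an affine subspace $S$, and $\operatorname{dir}S$ is the parallel linear subspace. Volume and "almost every" refer to Lebesgue measure on the flat or space under discussion. We use the fact that a real analytic function on a connected open set either vanishes identically or has a zero set of measure zero.

## 2. Algorithms.

Let $\mathcal F$ be a real vector space of functions, of finite dimension $N$. A *measurement* is the evaluation of a linear functional on $\mathcal F$. Function values, gradient components, and components of Hessian-vector products are measurements. Our lower bounds apply to the following framework.

**Algorithm 2.1.**

0) Choose $x_1\in R^n$ and evaluate $f(x_1)$.

1) Using the values obtained so far, either stop and return an answer, or choose a linear functional on $\mathcal F$.

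2) Apply that functional to $f$ and go to 1).

The decisions in step 1) may be any Borel functions of the earlier values. We call the data of a run *complete* if the functionals used, including that of step 0), span the dual space $\mathcal F^*$. Equivalently, only one member of $\mathcal F$ fits the data.

In the proofs we assume that the method is deterministic and that its number of steps is bounded. The volume estimates of Section 3 are uniform over such methods. They therefore extend to unbounded stopping times by truncation, and, as estimates of expected volume, to random choices in step 1) by Fubini's theorem.

Two ways of grouping measurements into parallel cycles are of interest.

**Value cycles.** A value cycle evaluates $f$ at $p$ points of the method's choice.

**Partial Hessian cycles.** Fix $0\le q\le n$. A partial Hessian cycle chooses $x$ and an $n\times q$ matrix $U$ of rank $q$, and obtains

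$$f(x),\qquad g(x),\qquad H(x)U. \tag{2.1}$$

As in the analysis of Byrd, Schnabel, and Shultz, we take these quantities to be exact. Their finite difference approximation occupies $(q+1)(n+1)$ processors.

## 3. Termination Analysis.

We first study measurements of the argument of a concave function. We then apply the result to the optimal value of (1.1).

**Assumptions 3.1.**

The set $\Omega\subset R^D$ is nonempty, open, and convex. The function $\phi:\Omega\to R$ is real analytic and concave.

**Definition**

For a flat $S$ that meets $\Omega$, the *idle directions* of $S$ are

$$Z(S)=\{e\in\operatorname{dir}S:\ e^T\nabla^2\phi(\theta)e=0\ \text{ for all }\theta\in S\cap\Omega\}.$$

Since $\nabla^2\phi$ is semidefinite, we also have

$$Z(S)=\{e\in\operatorname{dir}S:\ \nabla^2\phi(\theta)e=0\ \text{ for all }\theta\in S\cap\Omega\}. \tag{3.1}$$

In (3.1) the whole vector $\nabla^2\phi(\theta)e$ vanishes, including its components normal to $S$. This is our only use of concavity. It follows that $Z(S)$ is a subspace, and that $e\in\operatorname{dir}S$ is idle exactly when $e^T\nabla\phi$ is constant on $S\cap\Omega$.

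One should think of $S$ as the set of inputs consistent with the measurements made so far. The next lemma says that a further measurement almost never creates an idle direction.

**Lemma 3.1.**

Let Assumptions 3.1 hold, let the flat $S$ meet $\Omega$, and let $u\in\operatorname{dir}S$ be a unit vector. Put $S_t=\{\theta\in S:u^T\theta=t\}$, and let $J$ be the open interval of $t$ for which $S_t$ meets $\Omega$. Then

$$Z(S_t)=Z(S)\cap u^\perp$$

for all but countably many $t\in J$.

**Proof.** Let $Y=\operatorname{dir}S\cap u^\perp$. Clearly $Z(S)\cap Y\subset Z(S_t)$ for every $t\in J$. Let $\rho$ be the least value of $\dim Z(S_t)$ on $J$, attained at $t_0$. It suffices to show that $\dim Z(S_t)=\rho$ outside a countable set, and that $Z(S_{t_0})\subset Z(S)$.

By (3.1), there are finitely many points $\theta_1,\dots,\theta_j\in S_{t_0}\cap\Omega$ with

$$Z(S_{t_0})=\{e\in Y:\nabla^2\phi(\theta_i)e=0,\ 1\le i\le j\}.$$

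Take $t_1\in J$ with $t_1\ne t_0$, and a point $\bar\theta\in S_{t_1}\cap\Omega$. The points

$$\theta_i(t)=\theta_i+\frac{t-t_0}{t_1-t_0}(\bar\theta-\theta_i)$$

lie in $S_t\cap\Omega$ for all $t$ in an open interval containing $t_0$ and $t_1$. Let $G(t)$ be the linear map on $Y$ that sends $e$ to $(\nabla^2\phi(\theta_i(t))e)_{i\le j}$. It is analytic in $t$, and its kernel contains $Z(S_t)$. Hence

$$\dim\ker G(t)\ge\dim Z(S_t)\ge\rho,$$

with equality throughout at $t_0$. A minor of $G(t)$ that is nonzero at $t_0$ has isolated zeros. So $\ker G(t)=Z(S_t)$, with dimension $\rho$, for all $t$ near $t_0$ and for all but finitely many $t$ between $t_0$ and $t_1$. Letting $t_1$ approach the ends of $J$ proves the first assertion.

The second assertion is trivial if $\rho=0$. Otherwise, since $G(t)$ has constant rank near $t_0$, there is a smooth matrix $E(t)$ whose columns form a basis of $Z(S_t)$ for those $t$. Let $e(t)$ be a column. Its derivative $e'(t)$ lies in $Y$, and we claim that it is idle for $S_t$.

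Fix $t$ near $t_0$ and $\theta\in S_t\cap\Omega$, and write $e=e(t)$, $e'=e'(t)$. For small $\tau$, the point $\theta+\tau u$ lies in $S_{t+\tau}\cap\Omega$, so

$$\nabla^2\phi(\theta+\tau u)\,e(t+\tau)=0.$$

Differentiating at $\tau=0$ and multiplying by $e'^T$ gives

$$\nabla^3\phi(\theta)[u,e,e']+e'^T\nabla^2\phi(\theta)e'=0. \tag{3.2}$$

For small $\tau$, the point $\theta+\tau e'$ lies in $S_t\cap\Omega$, so (3.1) gives

$$u^T\nabla^2\phi(\theta+\tau e')\,e=0.$$

Differentiating this identity shows that the first term of (3.2) is zero. Thus $e'^T\nabla^2\phi(\theta)e'=0$ for every $\theta\in S_t\cap\Omega$, which is the claim.

It follows that $E'(t)=E(t)C(t)$ for a continuous matrix $C(t)$. If $y^TE(t_0)=0$, uniqueness for linear differential equations gives $y^TE(t)=0$ near $t_0$. Hence $Z(S_t)=Z(S_{t_0})$ near $t_0$. For $e\in Z(S_{t_0})$, the analytic function $\nabla^2\phi(\theta)e$ therefore vanishes on a nonempty open subset of the convex set $S\cap\Omega$. So it vanishes on all of that set, and $e\in Z(S)$. □

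By a *$k$-measurement method* on $R^D$ we mean one that observes $k$ numbers $u_i^T\theta$ in turn and then returns an answer. Each $u_i$, and the answer, is a Borel function of the earlier observations. A method that stops early can be padded with measurements that it ignores.

**Theorem 3.1.**

Let Assumptions 3.1 hold, and let $r$ be the dimension of the affine hull of $\nabla\phi(\Omega)$.

(a) There are $r$ measurements, fixed in advance, that determine $\nabla\phi(\theta)$ for all $\theta\in\Omega$.

(b) Let $T$ be either $\phi$ or $\nabla\phi$, and let $k<r$. For each compact $K\subset\Omega$ and each $\eta>0$ there is an $\varepsilon>0$ such that every $k$-measurement method $\mathcal A$ satisfies

$$\operatorname{vol}\{\theta\in K:\|\mathcal A(\theta)-T(\theta)\|\le\varepsilon\}\le\eta.$$

**Proof.** The space $Z(R^D)$ consists of the $e$ for which $e^T\nabla\phi$ is constant, so it has dimension $D-r$. By (3.1) and the convexity of $\Omega$, the value $\nabla\phi(\theta)$ depends only on the projection of $\theta$ onto $Z(R^D)^\perp$. This proves (a).

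For (b), write $r(S)=\dim S-\dim Z(S)$. Say that $j$-dimensional flats $S_i$ converge to $S$ if they are the images of affine isometries $\iota_i:R^j\to R^D$ that converge to an isometry $\iota$ onto $S$. We prove the following statement by induction on $k$.

> Let $S_i\to S$, where either $S$ misses $\Omega$ or $r(S)>k$. Let $\varepsilon_i\to0$, and let $\mathcal A_i$ be $k$-measurement methods. Then the sets
> $$X_i=\{\theta\in S_i\cap K:\|\mathcal A_i(\theta)-T(\theta)\|\le\varepsilon_i\}$$
> have $j$-dimensional volumes tending to zero.

The case $S_i=S=R^D$ gives (b), by contradiction.

It is enough to prove convergence along some subsequence of any given subsequence, so we pass to subsequences freely. The sets $\iota_i^{-1}(K)$ lie in a fixed ball. If $S$ misses $\Omega$, compactness shows that they are eventually empty. So assume that $S$ meets $\Omega$ and $r(S)>k$.

Suppose $k=0$, so that each $\mathcal A_i$ returns a constant $y_i$. We may assume that all $X_i$ are nonempty. The $y_i$ are then bounded, and we may assume $y_i\to y$. If $\xi$ belongs to infinitely many of the sets $\iota_i^{-1}(X_i)$, then $\iota(\xi)\in K$ and $T(\iota(\xi))=y$. The function $T$ is not constant on $S\cap\Omega$, since otherwise every direction of $S$ would be idle. So these $\xi$ form a null set, and the reverse Fatou lemma gives $\operatorname{vol}X_i\to0$.

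Now suppose $k\ge1$. On $S_i$, the first measurement of $\mathcal A_i$ can be computed from $u_i^T\theta$ for some unit vector $u_i\in\operatorname{dir}S_i$. Take the normalized projection of the measurement vector, or any unit vector in $\operatorname{dir}S_i$ if that projection is zero. After changing coordinates in $R^j$ and passing to a subsequence, we may assume that $u_i\to u$, that $u_i^T\iota_i(\xi)=\xi_1$, and that the $\iota_i$ still converge.

For each $t$, the slices $S_{i,t}=\{\theta\in S_i:u_i^T\theta=t\}$ then converge to $S_t$. On $S_{i,t}$, the method $\mathcal A_i$ agrees with a $(k-1)$-measurement method. By Lemma 3.1, for almost every $t$, either $S_t$ misses $\Omega$ or

$$r(S_t)\ge r(S)-1>k-1.$$

For these $t$, the induction hypothesis shows that the integrand in

$$\operatorname{vol}_j X_i=\int\operatorname{vol}_{j-1}(X_i\cap S_{i,t})\,dt$$

tends to zero. The integrands are uniformly bounded and supported in a fixed bounded interval. Dominated convergence completes the induction. □

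We now return to (1.1) and prove the main result.

**Assumptions 3.2.**

$\mathcal F$ is an $N$-dimensional space of real analytic functions on $R^n$ that contains all affine functions.

**Theorem 3.2.**

Let Assumptions 3.2 hold.

(a) For each instance of Algorithm 2.1, almost every $f\in\mathcal F$ has the following property. If the method returns a nondegenerate local minimizer of $f$, or the value of $f$ at such a point, then its data are complete.

(b) Fix $x_1$. Let $f_0\in\mathcal F$ have a nondegenerate local minimizer, and let $x_*(f)$ be its continuation to $f$ near $f_0$. There is a compact neighborhood $K$ of $f_0$ such that, for each $\eta>0$, some $\varepsilon>0$ has the following property. For every method starting at $x_1$, the set of $f\in K$ on which it stops with incomplete data and returns $x_*(f)$, or $f(x_*(f))$, to within $\varepsilon$ has volume at most $\eta$.

**Proof.** We prove (b) first. Put $D=N-1$, and let $\psi=(\psi_1,\dots,\psi_D)^T$ be a basis of the functions in $\mathcal F$ that vanish at $x_1$. Each $f$ is uniquely of the form

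$$f=t+\theta^T\psi,\qquad t=f(x_1).$$

By the implicit function theorem, $x_*$ is an analytic function of $\theta$, with $H(x_*)$ positive definite, on an open ball $\Omega$ about the coefficient vector of $f_0$. Take $K$ to be the product of a compact interval about $f_0(x_1)$ and a smaller concentric closed ball.

Define $\phi(\theta)=\theta^T\psi(x_*(\theta))$, and let $A$ be the $D\times n$ Jacobian of $\psi$ at $x_*(\theta)$. Differentiating the stationarity condition $A^T\theta=0$, and then $\phi$, gives

$$\frac{\partial x_*}{\partial\theta}=-H(x_*)^{-1}A^T,\qquad \nabla\phi=\psi(x_*),\qquad \nabla^2\phi=-AH(x_*)^{-1}A^T. \tag{3.3}$$

Thus $\phi$ satisfies Assumptions 3.1.

Because $\mathcal F$ contains the affine functions, $A$ has rank $n$, so $x_*(\Omega)$ is open. If $e^T\nabla\phi$ is constant, then $e^T\psi$ is constant on that open set, and hence on $R^n$. It vanishes at $x_1$, so $e=0$. Therefore $r=D$ in Theorem 3.1.

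Fix $t$. Each later measurement of $f$ is a known number plus a linear functional of $\theta$. Simulate the method, measuring such a functional only when it is independent of the earlier ones, and returning zero if a $D$th independent one is requested. If the original method returns a point $\hat x$, let the simulation return $\psi(\hat x)$. If it returns a value $\hat v$, let the simulation return $\hat v-t$.

This is a $(D-1)$-measurement method, and it follows to the end every run with incomplete data. Since $\psi$ is Lipschitz on bounded sets, an error of at most $\varepsilon\le1$ in $x_*$ gives an error of at most $c\,\varepsilon$ in $\nabla\phi$, where $c$ depends only on $K$ and $\psi$. An error in the minimum value equals the resulting error in $\phi$. Theorem 3.1(b) now applies uniformly in $t$ and in the method, and integration over $t$ proves (b).

Letting $\eta\to0$ shows that the $f\in K$ for which $x_*(f)$ or its value is returned exactly from incomplete data form a null set. Consider the set of all pairs $(f,x)$ with $x$ a nondegenerate local minimizer of $f$. By the implicit function theorem, each pair has a relative neighborhood contained in the graph of one such map $x_*$ over its set $K$. Countably many of these neighborhoods cover the set, and (a) follows. □

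The neighborhood $K$ may be taken as small as we like. So a good initial Hessian approximation, or a condition number close to one, does not reduce the amount of data needed for an exact answer.

**Minimizers cannot be replaced by stationary points.** For $x,y\in R^\nu$, consider the functions

$$f(x,y)=b(x)+y^T(\alpha x-c),$$

where $b$ is any quadratic, $\alpha\in R$, and $c\in R^\nu$. They form a space satisfying Assumptions 3.2, with $N=(\nu+1)(\nu+4)/2$. For $\alpha\ne0$ the Hessian is nonsingular, and the stationary point is

$$x_*=c/\alpha,\qquad y_*=-\nabla b(x_*)/\alpha.$$

With $e_i$ the unit coordinate vectors, the values at $(0,0)$, $(0,e_i)$, $(e_1,0)$, and $(e_1,e_1)$ give $c$ and $\alpha$. The values at $(x_*\pm e_i,0)$ then give $\nabla b(x_*)$. The total is $3\nu+3$, which is of order $\sqrt N$.

**Analyticity cannot be replaced by infinite differentiability.** Adjoin to the quadratics in one variable a nonzero smooth function supported in $[1,2]$. Then $N=4$, but for all $f$ near $x^2$, three values in $[-1,0]$ locate the minimizer near zero.

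## 4. Cycle Counts.

Theorem 3.2 reduces exact minimization to interpolation. Suppose that $\mathcal F$ satisfies Assumptions 3.2 and that some member has a nondegenerate local minimizer. The functions with such a minimizer then form a nonempty open set. For either kind of cycle in Section 2, let $m_*$ be the least number of cycles whose data can be complete.

Then $m_*$ cycles, fixed in advance, determine $f$ and hence its minimizers. A method limited to fewer cycles fails to return a nondegenerate local minimizer for almost every $f$. In this sense $m_*$ is the optimal number of cycles.

The lower bound holds even if the measurements within a cycle are chosen one at a time. In particular, Byrd, Schnabel, and Shultz must choose $U$ before seeing $g(x)$, and for exact termination this restriction costs nothing.

**Corollary 4.1.**

Under these assumptions, the optimal number of value cycles with $p$ processors is $\lceil N/p\rceil$.

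**Proof.** The point evaluations span $\mathcal F^*$, so $N$ of them form a basis. Fewer than $N$ functionals cannot span. □

Thus $\binom{n+d}{d}$ values are needed for polynomials of degree at most $d$, where $d\ge2$. For even $d$ this remains true if $f$ is known to be convex, because all polynomials in this space near $\|x\|^2+\|x\|^d$ are convex. For quadratics whose Hessian has $\nu$ free entries on and below the diagonal, including all diagonal entries, the count is $\nu+n+1$.

We turn to the data (2.1). Since $U^TH(x)U$ is symmetric, one cycle supplies

$$\ell=(q+1)(n+1)-\frac{q(q+1)}2$$

independent numbers. Different cycles may overlap further. To control the overlap we use two published theorems, in which $d\ge3$ and $N=\binom{n+d}{d}$.

*Alexander and Hirschowitz (1995).* On polynomials of degree at most $d$ in $n$ variables, the values and gradients at $j$ general points span a space of functionals of dimension $\min\{j(n+1),N\}$. The only exceptions are $(n,d,j)=(2,4,5)$, $(3,4,9)$, $(4,4,14)$, and $(4,3,7)$, where the dimension is smaller.

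*Abo and Vannieuwenhoven (2018).* The closure of the set of sums $\sum_{i=1}^ja_i^{d-1}b_i$, where $a_i,b_i$ are complex linear forms in $n+1$ variables, has affine dimension $\min\{j(2n+1),N\}$. The only exceptions are $d=3$ with $j=n\in\{2,3,4\}$, where the dimension is smaller.

Part (d) below adapts an argument for secant varieties that goes back to Ådlandsvik (1987) and was combined with group invariance by Blomenhofer and Casarotti (2023).

**Theorem 4.1.**

Let $\mathcal F$ be the polynomials of degree at most $d$ on $R^n$, where $d\ge2$, and let $0\le q\le n$. The optimal number $m_*$ of partial Hessian cycles satisfies the following.

(a) If $d=2$, then $m_*=\lceil (n+1)/(q+1)\rceil$.

(b) If $d\ge3$ and $q=0$, then $m_*=\lceil N/(n+1)\rceil$, except that one more cycle is needed when $(n,d)$ is $(2,4)$, $(3,4)$, $(4,4)$, or $(4,3)$.

(c) If $d\ge3$ and $q=1$, then $m_*=\lceil N/(2n+1)\rceil$, except that one more cycle is needed when $d=3$ and $n\in\{2,3,4\}$.

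(d) In all cases,

$$\frac N\ell\le m_*\le\frac N\ell+\frac{\ell-1}2.$$

**Proof.** Write $f(x)=F(1,x)$ with $F$ homogeneous of degree $d$. Identify $\mathcal F^*$ with the $d$th symmetric power of $R^{n+1}$, letting the product $a_1\cdots a_d$ act by $F\mapsto\partial_{a_1}\cdots\partial_{a_d}F$.

For a cycle $(x,U)$, put $a=(1,x)$. Let $L$ be the span of $a$ and the vectors $(0,u)$, where $u$ runs over the columns of $U$. By Euler's identity, the functionals (2.1) span

$$W(a,L)=\operatorname{span}\{a^{d-2}wv:\ w\in L,\ v\in R^{n+1}\},$$

which has dimension $\ell$. Conversely, up to scaling of $a$, every pair with $a\in L$, $\dim L=q+1$, and nonzero first coordinate of $a$ arises from a cycle.

(a) A quadratic form is annihilated by $W(a,L)$ exactly when its matrix annihilates $L$. So $j$ cycles are complete exactly when $L_1+\dots+L_j=R^{n+1}$. This is possible exactly when $j(q+1)\ge n+1$.

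(b) The rank of the data is decided by minors that are real polynomials in the points. Its maximum is therefore the same over the real and complex numbers, and is attained at general points. Apply the theorem of Alexander and Hirschowitz. Each exceptional $j$ equals $\lceil N/(n+1)\rceil$.

(c) If $L=\operatorname{span}\{a,b\}$, then $W(a,L)$ is the range of the derivative of $(a,b)\mapsto a^{d-1}b$. The maximal rank of $j$ cycles is thus the maximal rank of the derivative of the map to $\sum_{i\le j}a_i^{d-1}b_i$. This rank is again the same over both fields, and it equals the dimension of the closure of the complex image. Apply the theorem of Abo and Vannieuwenhoven. Each exceptional $j$ equals $\lceil N/(2n+1)\rceil$.

(d) The lower bound is immediate. For the upper bound, fix one pair $(a,L)$. Let $\gamma_0,\gamma_1,\dots$ be independent standard Gaussian matrices of order $n+1$, and put $W_i=W(\gamma_ia,\gamma_iL)$. Almost surely each $W_i$ comes from a cycle.

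A polynomial matrix has its maximal rank almost everywhere, so $r_j=\dim(W_1+\dots+W_j)$ is almost surely constant. The increments

$$\delta_{j+1}=r_{j+1}-r_j=\ell-\dim\big(W_0\cap(W_1+\dots+W_j)\big)$$

are nonincreasing, with $r_0=0$ and $\delta_1=\ell$. We claim that $\delta_{j+1}=\delta_{j+2}<\ell$ implies $r_j=N$.

In that case, comparison of dimensions gives, almost surely,

$$W_0\cap(W_1+\dots+W_j)=W_0\cap(W_1+\dots+W_{j+1})=W_0\cap(W_2+\dots+W_{j+1}).$$

Repeating the shift shows that this nonzero space equals

$$C=W_0\cap(W_{j+1}+\dots+W_{2j}).$$

So $C$ is contained in $W_1+\dots+W_j$, and is also independent of it as a random subspace. Let $V_0$ be the smallest fixed subspace that contains $C$ almost surely. By Fubini's theorem, $V_0\subset W_1+\dots+W_j$ almost surely.

Multiplying the finitely many $\gamma_i$ that define $C$ by a fixed invertible matrix preserves null sets. Hence the nonzero space $V_0$ is invariant under $GL(n+1,R)$. The symmetric power is an irreducible representation of this group, so $V_0=\mathcal F^*$. This proves the claim.

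Consequently the increments remain positive until the first index $j$ with $r_j=N$, and they take each of the values $1,\dots,\ell-1$ at most once. For that index,

$$j\ell-N=\sum_{i=1}^j(\ell-\delta_i)\le\frac{\ell(\ell-1)}2.$$

Since $m_*\le j$, the upper bound follows. □

When $n=mq$, part (a) shows that the $m$ cycles used by (UP) and (CB) on quadratics are optimal exactly when $m\le q+1$.

Table 4.1 gives the counts for $n=10$, the largest dimension tested in Byrd, Schnabel, and Shultz (1987). Their experiments with the new methods use $q=1$, which corresponds to $p=22$.

**Table 4.1.** Optimal numbers of cycles, $n=10$.

| Degree | $N$ | Data (2.1), $q=0$ | Values, $p=11$ | Data (2.1), $q=1$ | Values, $p=22$ |
|---|---|---|---|---|---|
| 2 | 66 | 11 | 6 | 6 | 3 |
| 3 | 286 | 26 | 26 | 14 | 13 |
| 4 | 1001 | 91 | 91 | 48 | 46 |

The pattern in the table persists. Fix $q$ and $d$, put $p=(q+1)(n+1)$, and let $n\to\infty$. The ratio of the optimal number of partial Hessian cycles to the optimal number of value cycles tends to 2 when $d=2$, by (a). It tends to 1 when $d\ge3$, by (d). So, for exact termination, arranging the processors to produce extra gradients loses a factor of two on quadratics and asymptotically nothing in higher degree.

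## 5. Approximate Newton Steps.

The tolerance in Theorem 3.2(b) may be very small. If the conditioning is unrestricted, however, Lemma 3.1 also gives a sharp threshold for arbitrarily crude answers. Let the gradient $g\ne0$ at the origin be known, and let

$$f(x)=g^Tx+\tfrac12x^THx,$$

with $H$ unknown and positive definite. Then $D=n(n+1)/2$ measurements of $H$ give the Newton step, and with it the whole decrease in $f$.

**Theorem 5.1.**

Suppose that a deterministic method chooses a step $s$ after at most $D-1$ adaptively chosen linear measurements of $H$. For every $\eta>0$ there is a positive definite $H$ for which

$$f(0)-f(s)\le\eta\,\big(f(0)-\min f\big).$$

**Proof.** Identify the symmetric matrices with $R^D$, and let $\lambda(H)$ be the smallest eigenvalue. Let $\Sigma$ be the set of $H$ for which $\lambda(H)=0$ is simple and the unit null vector $v$ satisfies $g^Tv\ne0$. The function $\lambda$ is concave, and it is analytic near $\Sigma$.

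Call a flat $S$ *admissible* if $S\cap\Sigma$ has a nonempty, connected, relatively open subset $\Gamma$ such that

(i) the restriction of $\lambda$ to $S$ has nonzero gradient at every point of $\Gamma$, and

(ii) no nonzero $y\in\operatorname{dir}S$ satisfies $\partial_y\lambda=0$ throughout $\Gamma$.

By (i), $\Gamma$ is an analytic hypersurface in $S$. So (ii) is inherited by its nonempty open subsets. The whole space is admissible, because $\partial_E\lambda=v^TEv$ and the null vectors fill an open subset of the unit sphere.

We answer the measurements so that the flat $S$ of consistent matrices stays admissible. Before each measurement $\dim S\ge2$. A measurement that is constant on $S$ leaves $S$ unchanged. Any other is equivalent on $S$ to $u^T\theta$ for a unit vector $u\in\operatorname{dir}S$.

Choose a unit vector $y\in\operatorname{dir}S$ orthogonal to $u$. By (ii), after a change of sign if necessary, $\partial_y\lambda(H_1)<0$ at some $H_1\in\Gamma$. Let $S'$ be the hyperplane of $S$ through $H_1$ orthogonal to $y$. Near $H_1$, the set $\Gamma$ is an analytic graph

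$$\{\theta+\phi(\theta)y:\theta\in\Omega\}$$

over a ball $\Omega\subset S'$, and $\partial_y\lambda<0$ on this graph. Locally the region below the graph is the convex set where $\lambda\ge0$, so $\phi$ is concave.

Let $P\subset S'$ be a flat meeting $\Omega$, and let $e\in\operatorname{dir}P$. The vector $e+\tau y$ is tangent everywhere to the graph over $P\cap\Omega$ exactly when $e^T\nabla\phi\equiv\tau$ there. Such a $\tau$ exists exactly when $e\in Z(P)$, and it is zero if $e=0$. Thus (ii) holds for the flat $P+\operatorname{span}\{y\}$ and this graph exactly when $Z(P)=\{0\}$. Condition (i) holds because $\partial_y\lambda<0$.

In particular, $Z(S')=\{0\}$. Lemma 3.1, applied in $S'$, gives a slice $S'_t$ meeting $\Omega$ with $Z(S'_t)=\{0\}$. We answer $u^T\theta=t$. The new consistent flat is $S'_t+\operatorname{span}\{y\}$, which is admissible.

When the method stops, (i) supplies $H_0\in S\cap\Sigma$, with null vector $v$, and $E\in\operatorname{dir}S$ with $v^TEv>0$. For small $\tau>0$ the matrices $H_\tau=H_0+\tau E$ are positive definite and all produce the same step $s$. So $f(0)-f(s)$ stays bounded as $\tau\to0$. By the Cauchy-Schwarz inequality,

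$$f(0)-\min f=\tfrac12g^TH_\tau^{-1}g\ge\frac{(g^Tv)^2}{2\tau\,v^TEv}\to\infty.$$

A sufficiently small $\tau$ gives the result. □

## 6. Conclusions.

In a finite dimensional analytic space containing the affine functions, exact minimization of almost every function requires complete interpolation. Adaptive choices save no measurements, so with function values $p$ processors give a speedup of exactly $p$, apart from rounding. For the partial Hessian data of Byrd, Schnabel, and Shultz, this determines the optimal number of cycles on quadratics for every $q$, and on polynomials of every degree for $q\le1$.

Two questions remain open. First, the tolerance in Theorem 3.2(b) comes from compactness, and we have no explicit estimate of it. Our counts therefore do not predict the cost of reaching a prescribed moderate accuracy on a well conditioned problem. Second, for $q\ge2$ and $d\ge3$ we have located $m_*$ only to within $(\ell-1)/2$. By Theorem 3.2, closing that gap is purely a problem of polynomial interpolation with the data (2.1).
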